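\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\mathcal{X}^*}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{First-order Methods with Vanishing Step-sizes Avoid Saddle Points:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panageas, Piliouras and Wang showed that gradient descent, mirror descent, proximal point and manifold descent, run with vanishing step-sizes of order $\Omega(1/k)$, converge to a strict saddle only from a null set of initial points. Their proof, like the later ones, constructs an invariant graph by a contraction argument in an infinite-dimensional space.

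We give a proof that needs no such construction. One scalar inequality for the difference of two orbits shows that the points trapped near a saddle meet each line in an unstable direction at most once, and Fubini's theorem finishes the argument. The proof allows degenerate and non-isolated saddles and all non-summable vanishing step-sizes. A single criterion covers the four methods, and also block coordinate descent. The same inequality leads to a finite-dimensional proof of the $C^1$ stable manifold theorem of Panageas, Piliouras and Wang.
\end{abstract}

\section{Introduction}

A first-order method applied to a non-convex function can converge to a critical point that is not a local minimum, and a basic task for the theory is to explain why this is seldom seen. For \emph{strict} saddles, where the Hessian has a negative eigenvalue, the explanation came from dynamical systems \cite{LSJR,PP,LPP}. With a small constant step-size the method iterates a single map, strict saddles are unstable fixed points of that map, and the center-stable manifold theorem confines the orbits converging to them to a set of measure zero.

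When the step-sizes $\alpha_k$ tend to zero, the map changes at every iteration and its rate of expansion tends to one, so the classical theorem does not apply. Panageas, Piliouras and Wang \cite{PPW} dealt with this by proving a stable manifold theorem for time non-homogeneous systems, using the Lyapunov--Perron method. The revised version of their paper assumes that the Hessian is invertible at the saddles. Mu\c{s}at and Boumal \cite{MB26} removed that assumption for Euclidean and Riemannian gradient descent and for proximal point. They cut off the nonlinearity, show that a family of graph transforms contracts a space of Lipschitz functions, obtain a sequence of invariant graphs, and prove that the distance to these graphs grows along orbits. Theirs is the simplest earlier proof that we know. Qiu, Ma, Milzarek and Zhang \cite{QMMZ} treat stochastic recursions, including mirror descent, by a pathwise Lyapunov--Perron construction.

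In each of these proofs the main effort goes into showing that an invariant graph \emph{exists}. Saddle avoidance only asks that few orbits be trapped, which is a statement of \emph{uniqueness}. We prove this statement directly from the triangle inequality and obtain the main theorem of \cite{PPW} in the following form.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be $C^2$, and let $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$. For gradient descent, mirror descent, proximal point, manifold descent and block coordinate descent, the initial points that lead to a strict saddle, isolated or not, form a null set, provided that no single step collapses a set of positive measure into a null set.
\end{theorem}

The proviso is weaker than what is used in \cite{PPW}, where the steps are taken to be diffeomorphisms. It holds automatically for proximal point, and without it the statement for gradient descent is false (Remark~\ref{rem:needed}). Block coordinate descent was left open in \cite{PPW}.

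Comparing two orbits is an old idea. Invariant cones are standard in hyperbolic dynamics \cite[Section~6.2]{KH}, and Zgliczy\'nski \cite{Z} expresses them through an indefinite form that increases on differences of orbits. Our Lemma~\ref{lem:key} is a cone condition of this kind. In optimization, Jin et al.\ \cite{JGNKJ} couple two runs of constant-step gradient descent to show that the region where it stalls is thin. The passage from local to global comes from \cite{PP,LPP}, in the form given in \cite{MB25,MB26}. Our contribution is to observe that a cone condition alone can replace the invariant manifold theory for vanishing step-sizes, and to verify it for all the methods at once.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:intuition} the idea. Section~\ref{sec:main} proves a general avoidance theorem, and Section~\ref{sec:app} deduces the formal versions of Theorem~\ref{thm:informal}. Appendix~\ref{app:facts} lists the textbook facts we use, and Appendix~\ref{app:collapse} gives sufficient conditions for the proviso. Appendix~\ref{app:smt}, which is not needed for Theorem~\ref{thm:informal}, proves the stable manifold theorem of \cite{PPW}.

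\paragraph*{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $DF$ for the Jacobian of a map $F$, and $\nabla f$, $\nabla^2f$ for the gradient and the Hessian of $f$.

\section{Preliminaries}\label{sec:prelim}

The state space $M$ is an open subset of $\R^d$ or, more generally, a second countable $d$-dimensional manifold. A subset of $M$ is \emph{null} if it has Lebesgue measure zero in every chart. We always assume
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad \alpha_k\to0,\qquad \sum_{k}\alpha_k=\infty .
\end{equation}
This includes every positive vanishing sequence of order $\Omega(1/k)$.

\begin{definition}[Time non-homogeneous system]
A \emph{system} assigns to each time $k\ge0$ and each $x\in M$ a set $g_k(x)\subset M$ of possible next iterates. An \emph{orbit} is a sequence $(x_k)_{k\ge n}$ with $x_{k+1}\in g_k(x_k)$ for all $k\ge n$. For $Z\subset M$ we put $g_k^{-1}(Z)=\{x:g_k(x)\cap Z\ne\emptyset\}$.
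\end{definition}

Usually $g_k$ is an ordinary map. Allowing sets spares us from proving that the minimizers in the update rules exist, are unique, or depend smoothly on $x$.

\begin{definition}[Strict saddle and global stable set]
A point $x^*$ is a \emph{strict saddle} of a $C^2$ function $f:M\to\R$ if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ has a negative eigenvalue. On a manifold this may be checked in any $C^2$ chart. The set of strict saddles is denoted by $\X$. For $\mathcal A\subset M$, the \emph{global stable set} $W^s(\mathcal A)$ consists of the initial points of the orbits $(x_k)_{k\ge0}$ that converge to a point of $\mathcal A$.
\end{definition}

\begin{definition}[Non-collapsing steps]
The step $g_k$ is \emph{non-collapsing} if $g_k^{-1}(Z)$ is null whenever $Z$ is null. This is also called the Luzin $N^{-1}$ property.
\end{definition}

Diffeomorphisms are non-collapsing. So is a gradient step with $\alpha_k<1/L$ when $\nabla f$ is $L$-Lipschitz. For an arbitrary $C^2$ function, so is a gradient step whose size lies outside a certain countable set (Appendix~\ref{app:collapse}).

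\begin{remark}[A hypothesis on the steps is necessary]\label{rem:needed}
The statements in \cite{PPW} do not list such a hypothesis, but the proof of their Corollary~4.3 uses that the steps are diffeomorphisms. The following variant of \cite[Remark~6]{MB25} shows that something is needed. The function $f(s,t)=\frac12(s^2+t^2)+\max(1-t^2,0)^3$ is $C^2$ with Lipschitz gradient, and the origin is a strict saddle with invertible Hessian $\diag(1,-5)$. With $\alpha_k=1/(k+1)$, the first gradient step sends the whole region $|t|\ge1$ to the origin.
\end{remark}

\section{Intuition and Overview}\label{sec:intuition}

Take $f(s,t)=\frac12(\lambda s^2-t^2)$ with $\lambda\ge0$. Gradient descent multiplies $t$ by $1+\alpha_k$ at time $k$, and $\prod_k(1+\alpha_k)=\infty$. One can see that the stable set is null by locating it: it lies in the axis $t=0$. One can also see this without locating it. Two orbits that start at different points of a vertical line drift infinitely far apart, so at most one of them stays near the saddle. A closed set with at most one point on each vertical line has zero area.

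For a general $f$, the first argument requires a curved substitute for the axis, and this is what the earlier proofs build. The second argument survives almost unchanged.

\subsection{Technical Overview}

Near a strict saddle with Hessian $H$, the difference $z_k=x_k-y_k$ of two orbits of gradient descent satisfies $z_{k+1}=(I-\alpha_kH)z_k$ up to an error of size $\epsilon\alpha_k\norm{z_k}$. The error mixes the coordinates, so the unstable part of $z_k$ need not grow. We therefore follow the \emph{excess} of the length of the unstable part over the length of the rest. Both the expansion and the error are proportional to $\alpha_k$. As a result, a positive excess grows by a factor $1+c\alpha_k$ at each step, with $c>0$ independent of $k$. Two trapped orbits stay at bounded distance, so their excess is never positive. In particular they cannot differ in an unstable direction alone.

To pass to the other methods, we write each of them as $x_{k+1}=x_k-\alpha_kF(x_k,x_{k+1})$. This equation is simply the update rule or its first-order optimality condition, and we never need to solve it for $x_{k+1}$.

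\section{Avoidance Theorem for Time Non-homogeneous Dynamical Systems}\label{sec:main}

Let $H$ be a real diagonal matrix with a negative eigenvalue, and let $\mu>0$ be the smallest absolute value of a nonzero eigenvalue. Write $z=z^-+z^+$, where $z^-$ keeps the coordinates with negative eigenvalue and $z^+$ keeps all the others. Define
\[
\psi(z)=\norm{z^-}-\norm{z^+}.
\]

\begin{lemma}\label{lem:key}
If $0<\alpha\le1/\norm H$ and $\norm{w-(I-\alpha H)z}\le\frac{\mu\alpha}{4}\norm z$, then
$\psi(w)\ge\left(1+\frac{\mu\alpha}{2}\right)\psi(z)$.
\end{lemma}

\begin{proof}
Put $u=\norm{z^-}$ and $v=\norm{z^+}$, so that $\norm z\le u+v$. The diagonal entries of $I-\alpha H$ are at least $1+\mu\alpha$ on the coordinates with negative eigenvalue, and lie in $[0,1]$ on the others. Hence
\[
\norm{w^-}\ge(1+\mu\alpha)u-\tfrac{\mu\alpha}{4}(u+v),
\qquad
\norm{w^+}\le v+\tfrac{\mu\alpha}{4}(u+v).
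\]
Subtracting gives $\psi(w)\ge(1+\frac{\mu\alpha}2)(u-v)$.
\end{proof}

The next definition includes the fixed points considered in \cite[Corollary~4.2]{PPW}. It does not require $H$ to be invertible.

\begin{definition}[Unstable point]\label{def:unstable}
A point $x^*\in M$ is \emph{unstable} if, in some $C^1$ chart around it, there is a real diagonalizable matrix $H$ with a negative eigenvalue and the following property. For every $\epsilon>0$ there are a neighborhood $U$ of $x^*$ and a time $N$ such that
\begin{equation}\label{eq:unstable}
\norm{(x'-y')-(I-\alpha_kH)(x-y)}\le\epsilon\alpha_k\norm{x-y}
\end{equation}
whenever $k\ge N$, $x'\in g_k(x)$, $y'\in g_k(y)$ and $x,y,x',y'\in U$.
\end{definition}

\begin{theorem}[Trapped points form a null set]\label{thm:local}
For every unstable point there are an open neighborhood $U$ and a time $N$ such that, for each $n\ge N$, the set
\[
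S_n=\{x_n:(x_k)_{k\ge n}\text{ is an orbit contained in }U\}
\]
is null.
\end{theorem}

\begin{proof}
A linear change of coordinates only multiplies $\epsilon$ in \eqref{eq:unstable} by a constant, so we may assume that $H$ is diagonal. Take $U$ and $N$ for $\epsilon=\mu/4$. Shrink $U$ to an open ball, and increase $N$ so that $\alpha_k\le1/\norm H$ for $k\ge N$.

Let $(x_k)_{k\ge n}$ and $(y_k)_{k\ge n}$ be orbits in $U$. By Lemma~\ref{lem:key}, for all $m>n$,
\[
\operatorname{diam}U\ \ge\ \psi(x_m-y_m)\ \ge\ \psi(x_n-y_n)\prod_{k=n}^{m-1}\left(1+\frac{\mu\alpha_k}{2}\right).
\]
The product tends to infinity by \eqref{eq:steps}. Thus $\psi(x-y)\le0$ for all $x,y\in S_n$, and by continuity for all $x,y$ in the closure $\overline{S_n}$. If $e$ is a coordinate vector with negative eigenvalue, then $\psi(te)=|t|$. So $\overline{S_n}$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem.
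\end{proof}

\begin{corollary}\label{cor:global}
Let $\mathcal A$ be a set of unstable points. If all steps are non-collapsing, then $W^s(\mathcal A)$ is null.
\end{corollary}

\begin{proof}
By Lindel\"of's lemma, countably many of the neighborhoods from Theorem~\ref{thm:local} cover $\mathcal A$. Call them $U_i$, with times $N_i$ and null sets $S_{i,n}$. An orbit converging to a point of $\mathcal A$ stays in some $U_i$ from some time $n\ge N_i$ on. Therefore
\[
W^s(\mathcal A)\subset\bigcup_i\bigcup_{n\ge N_i}g_0^{-1}\bigl(\cdots g_{n-1}^{-1}(S_{i,n})\cdots\bigr),
\]
which is a countable union of null sets.
\end{proof}

We end the section with the criterion used in all the applications.

\begin{lemma}\label{lem:criterion}
Suppose that, in a $C^1$ chart around $x^*$, all steps $x'\in g_k(x)$ with both ends in a fixed neighborhood of $x^*$ satisfy
\begin{equation}\label{eq:twopoint}
x'=x-\alpha_kF(x,x'),
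\end{equation}
where $F$ is $C^1$ near $(x^*,x^*)$ and independent of $k$. Suppose that the Jacobian $H$ of $x\mapsto F(x,x)$ at $x^*$ equals $PS$ or $SP$, where $P$ is symmetric positive definite and $S$ is symmetric with a negative eigenvalue. Then $x^*$ is unstable.
\end{lemma}

\begin{proof}
The matrix $H$ is similar to $P^{1/2}SP^{1/2}$, which is symmetric and congruent to $S$. So $H$ is real diagonalizable with a negative eigenvalue.

Let $A$ and $B$ be the two partial Jacobians of $F$ at $(x^*,x^*)$, so that $H=A+B$. Fix $\epsilon>0$. Take two steps at time $k$ with ends in a ball $U$ around $x^*$, and put $z=x-y$ and $z'=x'-y'$. Since $F$ is $C^1$, for $U$ small enough (independently of $k$) we have
\[
z'=z-\alpha_k(Az+Bz'+r),\qquad\norm r\le\tfrac\epsilon6(\norm z+\norm{z'}).
\]
Thus $\norm{z'-z}\le C\alpha_k(\norm z+\norm{z'})$ with $C=\norm A+\norm B+\epsilon$. Once $C\alpha_k\le\frac13$, this gives $\norm{z'}\le2\norm z$, and so
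\[
\norm{z'-(I-\alpha_kH)z}=\alpha_k\norm{B(z'-z)+r}\le\alpha_k\left(3C^2\alpha_k+\tfrac\epsilon2\right)\norm z.
\]
For large $k$ this implies \eqref{eq:unstable}.
\end{proof}

\section{Applications}\label{sec:app}

In this section $f$ is $C^2$, the step-sizes satisfy \eqref{eq:steps}, and $x^*$ is an arbitrary strict saddle. By Corollary~\ref{cor:global}, for a method with non-collapsing steps it suffices to exhibit $F$ and $H$ as in Lemma~\ref{lem:criterion}. Theorems~\ref{thm:gd}--\ref{thm:imgd} below correspond to Theorems~5.1 and 5.3--5.6 of \cite{PPW}.

\subsection{Gradient Descent}

Here $M=\R^d$ and $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$.

\begin{theorem}\label{thm:gd}
For gradient descent with non-collapsing steps, $W^s(\X)$ is null.
\end{theorem}

\begin{proof}
Take $F(x,x')=\nabla f(x)$. Then $H=\nabla^2f(x^*)$.
\end{proof}

\subsection{Mirror Descent}

Let $M$ be a relatively open convex subset of an affine space, and let the mirror map $\Phi$ be convex and $C^2$. The iteration is
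\[
x_{k+1}\in\argmax_{z\in M}\ \langle z,\nabla\Phi(x_k)-\alpha_k\nabla f(x_k)\rangle-\Phi(z).
\]
Components of the gradients normal to the affine space only add a constant to the maximized function. We therefore identify that space with $\R^d$ and take derivatives and measure there. We assume that $\nabla^2\Phi$ is invertible at the strict saddles; the proof in \cite{PPW} also uses this inverse.

\begin{theorem}\label{thm:md}
For mirror descent with non-collapsing steps, $W^s(\X)$ is null.
\end{theorem}

\begin{proof}
Since $M$ is open, a maximizer $x'$ satisfies $\nabla\Phi(x')=\nabla\Phi(x)-\alpha_k\nabla f(x)$. The matrix $\nabla^2\Phi(x^*)$ is positive definite, so the usual dual variable $p=\nabla\Phi(x)$ is a $C^1$ chart near $x^*$. In this chart \eqref{eq:twopoint} holds with $F(p,p')=\nabla f((\nabla\Phi)^{-1}(p))$, and $H=\nabla^2f(x^*)\,\nabla^2\Phi(x^*)^{-1}$.
\end{proof}

\subsection{Proximal Point}

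Here $M=\R^d$ and $x_{k+1}\in\argmin_z f(z)+\frac1{2\alpha_k}\norm{z-x_k}^2$. No further hypothesis on the steps is needed.

\begin{theorem}\label{thm:pp}
For the proximal point method, $W^s(\X)$ is null.
\end{theorem}

\begin{proof}
A minimizer $x'$ satisfies $x'=x-\alpha_k\nabla f(x')$. So we take $F(x,x')=\nabla f(x')$, and $H=\nabla^2f(x^*)$. The same equation places $g_k^{-1}(Z)$ inside the image of $Z$ under the $C^1$ map $z\mapsto z+\alpha_k\nabla f(z)$. Hence every step is non-collapsing.
\end{proof}

\subsection{Manifold Gradient Descent}

Let $M$ be a $d$-dimensional embedded $C^2$ submanifold of a Euclidean space. Let $\grad f(x)$ be the gradient for the induced metric, that is, the tangential part of the gradient of any extension of $f$. The iteration is
\begin{equation}\label{eq:mgd}
x_{k+1}\in\argmin_{z\in M}\ \norm{z-(x_k-\alpha_k\grad f(x_k))}.
\end{equation}

\begin{theorem}\label{thm:mgd}
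For the iteration \eqref{eq:mgd} with non-collapsing steps, $W^s(\X)$ is null in $M$.
\end{theorem}

\begin{proof}
Let $\gamma$ be a $C^2$ parametrization of a neighborhood of $x^*=\gamma(0)$ by a ball in $\R^d$. Put $J=D\gamma$, $\hat f=f\circ\gamma$, and
\[
v=(\grad f)\circ\gamma=J(J^\top J)^{-1}\nabla\hat f,
\qquad
K(p,q)=J(q)^\top\int_0^1J(p+t(q-p))\,dt .
\]
Both $v$ and $K$ are $C^1$, and $K(p,p)=J(p)^\top J(p)$ is positive definite. For a step from $\gamma(p)$ to $\gamma(q)$, first-order optimality in \eqref{eq:mgd} reads
\[
0=J(q)^\top\bigl(\gamma(q)-\gamma(p)+\alpha_kv(p)\bigr)=K(p,q)(q-p)+\alpha_kJ(q)^\top v(p).
\]
Near $(0,0)$ this is \eqref{eq:twopoint} with $F(p,q)=K(p,q)^{-1}J(q)^\top v(p)$. Since $F(p,p)=K(p,p)^{-1}\nabla\hat f(p)$ and $\nabla\hat f(0)=0$, we get $H=K(0,0)^{-1}\nabla^2\hat f(0)$.
\end{proof}

The intrinsic version in \cite{PPW} is defined in local coordinates, which are understood to be fixed near each saddle. If $R(x)$ is the matrix of a $C^1$ Riemannian metric in these coordinates, the iteration is
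\begin{equation}\label{eq:imgd}
x_{k+1}=x_k-\alpha_kR(x_k)^{-1}\nabla f(x_k).
\end{equation}

\begin{theorem}\label{thm:imgd}
For the iteration \eqref{eq:imgd} with non-collapsing steps, $W^s(\X)$ is null in $M$.
\end{theorem}

\begin{proof}
Take $F(x,x')=R(x)^{-1}\nabla f(x)$. As $\nabla f(x^*)=0$, we have $H=R(x^*)^{-1}\nabla^2f(x^*)$.
\end{proof}

\subsection{Block Coordinate Descent}

Partition the coordinates of $\R^d$ into blocks, with projections $\Pi_1,\dots,\Pi_b$. Iteration $k$ applies the maps $x\mapsto x-\alpha_k\Pi_j\nabla f(x)$ for $j=1,\dots,b$ in turn.

\begin{theorem}\label{thm:bcd}
For block coordinate descent with non-collapsing steps, $W^s(\X)$ is null.
\end{theorem}

\begin{proof}
When block $j$ is updated, the earlier blocks already have their new values and the others still have their old ones. So \eqref{eq:twopoint} holds with
\[
F(x,x')=\sum_{j=1}^b\Pi_j\nabla f\Bigl(x+\sum_{i<j}\Pi_i(x'-x)\Bigr).
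\]
Then $F(x,x)=\nabla f(x)$ and $H=\nabla^2f(x^*)$.
\end{proof}

The closest earlier result is the treatment of sampling without replacement in \cite[Proposition~2.12 and Theorem~2.14]{QMMZ}, which asks for square-summable step-sizes and locally Lipschitz Jacobians.

\section{Conclusion}

Saddle avoidance with vanishing step-sizes follows from one inequality for pairs of orbits, Fubini's theorem and a countable cover.

The argument also replaces the graph transform in the more general null-set theorem of Mu\c{s}at and Boumal \cite[Theorem~2.10]{MB26}. There the linear part at time $k$ expands one invariant subspace by at least $\mu_k$ and a complementary one by at most $\lambda_k$, where $\lambda_k\ge1$. The remainder has Lipschitz constant at most $\varepsilon_k<(\mu_k-\lambda_k)/4$ in the max-norm of the splitting, and their divergence condition implies $\sum_k\varepsilon_k=\infty$. Let $u_k$ and $v_k$ be the norms of the two components of a difference of orbits. The subtraction in Lemma~\ref{lem:key} gives
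\[
u_{k+1}-v_{k+1}\ge(\mu_k-2\varepsilon_k)u_k-(\lambda_k+2\varepsilon_k)v_k\ge(\lambda_k+2\varepsilon_k)(u_k-v_k).
\]
Since $\prod_k(\lambda_k+2\varepsilon_k)=\infty$, the proof of Theorem~\ref{thm:local} applies.

\appendix

\section{Statement of Theorems Used}\label{app:facts}

Apart from linear algebra and calculus, including the inverse and implicit function theorems, we use only the following facts.
\begin{enumerate}
\item (Fubini) A closed subset of $\R^d$ that meets every line parallel to a fixed nonzero vector at most once is null.
\item (Lindel\"of) In a second countable space, every open cover of a subset has a countable subcover.
\item A locally Lipschitz map from a subset of $\R^d$ to $\R^d$, in particular a $C^1$ map, sends null sets to null sets.
\item (Brouwer) A continuous map $\R^n\to\R^n$ with bounded image has a fixed point. This is used only in Appendix~\ref{app:smt}.
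\end{enumerate}

\section{Non-collapsing Steps}\label{app:collapse}

The first proposition slightly sharpens an observation of \cite{MB25}, where the exceptional step-sizes are shown to form a null set.

\begin{proposition}
Let $F:\Omega\to\R^d$ be $C^1$ on an open set $\Omega\subset\R^d$. The map $x\mapsto x-\alpha F(x)$ is non-collapsing for all but countably many $\alpha>0$, and for every $\alpha>0$ with $\alpha\sup_\Omega\norm{DF}<1$.
\end{proposition}

\begin{proof}
Let $Z_\alpha=\{x\in\Omega:\det(I-\alpha DF(x))=0\}$. Its complement in $\Omega$ is covered by countably many open sets on which the map has a $C^1$ inverse. So the map is non-collapsing if $Z_\alpha$ is null. When $\alpha\sup\norm{DF}<1$, the set $Z_\alpha$ is empty. In general, each point belongs to at most $d$ of the sets $Z_\alpha$, so the standard Gaussian measures of any finite number of them sum to at most $d$. Hence only countably many have positive measure.
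\end{proof}

This applies to gradient descent, to the iteration \eqref{eq:imgd} in a fixed coordinate system, and to each block update of block coordinate descent. It also applies to mirror descent when $\nabla^2\Phi$ is positive definite on $M$, because $\nabla\Phi$ is then a global chart. For the projected iteration we have the following analogue of a result in \cite{LPP}.

\begin{proposition}
If $M$ is compact, the step \eqref{eq:mgd} is non-collapsing for every sufficiently small step-size $\alpha$.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:twopoint} in Theorem~\ref{thm:mgd} is valid near any point of $M$. So finitely many chart domains cover $M$, in each of which steps satisfy $q=p-\alpha F(p,q)$ with a $C$-Lipschitz map $F$. A step has length at most $2\alpha\max\norm{\grad f}$, so for small $\alpha$ its two ends lie in a common domain. Two steps in the same domain satisfy
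\[
\norm{p-\tilde p}\le\norm{q-\tilde q}+\alpha C\bigl(\norm{p-\tilde p}+\norm{q-\tilde q}\bigr),
\]
whence $\norm{p-\tilde p}\le2\norm{q-\tilde q}$ if $\alpha C\le\frac13$. In each domain the start of a step is thus a Lipschitz function of its end, and such a function sends null sets to null sets.
\end{proof}

\section{Proof of the Stable Manifold Theorem}\label{app:smt}

Theorem~4.1 of \cite{PPW} also asserts that a stable manifold exists and is $C^1$. We recover this from Lemma~\ref{lem:key}. The topological existence argument is in the spirit of \cite{Z}, and proving smoothness through limits of secants is a classical device \cite[Section~6.2]{KH}.

\begin{theorem}\label{thm:smt}
Let $H$ be an invertible real diagonal matrix with a negative eigenvalue. Let $E^s$ and $E^u$ be spanned by its eigenvectors with positive and negative eigenvalues, respectively.\footnote{This is the convention of the proof in \cite{PPW}; the statement there interchanges the two signs.} Assume \eqref{eq:steps}, and let
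\[
g_k(x)=(I-\alpha_kH)x+\eta_k(x),
\]
where $\eta_k$ is $C^1$ and $\eta_k(0)=0$. Suppose that for each $\epsilon>0$ there is a neighborhood of $0$ on which every $\eta_k$ is $\epsilon\alpha_k$-Lipschitz. Then there are an open neighborhood $U$ of $0$ and a $C^1$ submanifold $V\subset U$ through $0$, with tangent space $E^s$ at $0$, such that every orbit with $x_0\in V$ converges to $0$, and every orbit $(x_k)_{k\ge0}$ contained in $U$ has $x_0\in V$.
\end{theorem}

\begin{proof}
Let $B=\{x:\norm x<2r\}$, with $r>0$ so small that every $\eta_k$ is $\frac{\mu\alpha_k}4$-Lipschitz on $\overline B$. Choose $N$ with $\alpha_k\le1/\norm H$ for $k\ge N$. Until Step~4, all sequences start at time $N$.

\medskip\noindent\emph{Step 1: an estimate.}
Call a sequence $(z_k)$ \emph{almost linear} if $\norm{z_{k+1}-(I-\alpha_kH)z_k}\le\frac{\mu\alpha_k}4\norm{z_k}$ for all $k$. As in Theorem~\ref{thm:local}, a bounded almost linear sequence has $\psi(z_k)\le0$ for all $k$. In turn, an almost linear sequence with $\psi(z_k)\le0$ for all $k$ satisfies $\norm{z_k}\le2\norm{z_k^+}$. Since $H$ is invertible, it follows that
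\[
\norm{z_{k+1}^+}\le(1-\mu\alpha_k)\norm{z_k^+}+\tfrac{\mu\alpha_k}4\norm{z_k}\le\left(1-\tfrac{\mu\alpha_k}2\right)\norm{z_k^+}.
\]
So under either hypothesis,
\begin{equation}\label{eq:decay}
z_k\to0\qquad\text{and}\qquad\norm{z_k}\le2\norm{z_N^+}\quad\text{for all }k\ge N .
\end{equation}

\medskip\noindent\emph{Step 2: the graph.}
We claim that for each $a\in E^s$ with $\norm a<r$ there is exactly one $\varphi(a)\in E^u$ such that the orbit with $x_N=a+\varphi(a)$ stays in $B$, and that this orbit tends to $0$. Uniqueness follows by applying \eqref{eq:decay} to the difference of two such orbits. In particular $\varphi(0)=0$.

For existence, temporarily replace $\eta_k$ by $\eta_k\circ\pi$, where $\pi$ is the nearest-point projection onto $\overline B$. As $\pi$ is $1$-Lipschitz and fixes $0$, every orbit is now almost linear. Start from $x_N=a+b$ with $b\in E^u$. For $m>N$ we have $x_m^-=C_mb+\rho_m(b)$, where $C_m=\prod_{k=N}^{m-1}(I-\alpha_kH)|_{E^u}$ is invertible and $\rho_m$ is continuous and bounded. Brouwer's theorem, applied to $-C_m^{-1}\rho_m$, gives a point $b_m$ for which $x_m^-=0$. For this orbit $\psi(x_m)\le0$, so Lemma~\ref{lem:key} gives $\psi(x_k)\le0$ for $N\le k\le m$. In particular $\norm{b_m}\le\norm a$.

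By continuity, any limit point $b$ of $(b_m)$ yields an orbit with $\psi(x_k)\le0$ for all $k$. By \eqref{eq:decay} this orbit stays in $B$ and tends to $0$. It is therefore an orbit of the original system, to which we now return.

\medskip\noindent\emph{Step 3: $\varphi$ is $C^1$ and $D\varphi(0)=0$.}
We may assume $E^s\ne\{0\}$. Let $x_k(a)$ be the orbit from Step~2. By \eqref{eq:decay}, each map $a\mapsto x_k(a)$ is $2$-Lipschitz. Fix $a$, and let $L$ be the linear space of initial values $w_N$ of the bounded solutions of
\begin{equation}\label{eq:linearized}
w_{k+1}=Dg_k(x_k(a))\,w_k .
\end{equation}
These solutions are almost linear, so by \eqref{eq:decay} the projection $w\mapsto w^+$ is injective on $L$.

Let $a_j\ne\tilde a_j$ both tend to $a$, with $(a_j-\tilde a_j)/\norm{a_j-\tilde a_j}\to e$. The quotients
\[
w_{k,j}=\frac{x_k(a_j)-x_k(\tilde a_j)}{\norm{a_j-\tilde a_j}}
\]
have norm at most $2$. Suppose that $w_{N,j}$ converges along a subsequence. Since each $g_k$ is $C^1$, induction on $k$ shows that every $w_{k,j}$ converges along it and that the limits solve \eqref{eq:linearized}. Hence each limit point of $w_{N,j}$ lies in $L$ and projects to $e$. Every unit vector $e\in E^s$ arises in this way, so $L$ is the graph of a linear map $\Lambda:E^s\to E^u$, and $w_{N,j}\to e+\Lambda e$. By compactness of the unit sphere,
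\[
\varphi(a')-\varphi(a'')-\Lambda(a'-a'')=o(\norm{a'-a''})\qquad\text{as }a',a''\to a .
\]
Taking $a''=a$ shows that $\varphi$ is differentiable at the arbitrary point $a$, with $D\varphi(a)=\Lambda$. The same relation says that $\varphi-\Lambda$ has arbitrarily small Lipschitz constant on small balls around $a$, so $D\varphi$ is continuous at $a$. For $a=0$ we have $x_k(0)=0$ and $D\eta_k(0)=0$, whence $E^s\subset L$ and $\Lambda=0$.

\medskip\noindent\emph{Step 4: the first $N$ steps.}
Let $G=g_{N-1}\circ\dots\circ g_0$, and define $h(x)=G(x)^--\varphi(G(x)^+)$ near $0$. The map $h$ is $C^1$, it vanishes at $0$, and $Dh(0)w=\prod_{k<N}(I-\alpha_kH)\,w^-$. Whatever the sizes of the first steps, this derivative maps onto $E^u$ and has kernel $E^s$. Choose an open neighborhood $U\subset B$ of $0$ on which $\norm{G(x)}<r$ and $Dh(x)$ is onto. Then $V=\{x\in U:h(x)=0\}$ is a $C^1$ submanifold with tangent space $E^s$ at $0$. By Step~2, a point $x_0\in U$ lies in $V$ exactly when its orbit stays in $B$ from time $N$ on, and in that case the orbit tends to $0$. Both assertions follow.
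\end{proof}

The version for a diagonalizable matrix and an arbitrary fixed point \cite[Corollary~4.2]{PPW} follows by an affine change of coordinates.

\end{document}
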